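# Short Proofs in Parameterized Learning Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give short, complete proofs for the equivalences between learning problems found by Downey, Evans and Fellows.

(1) DNF formulas are learnable by extended equivalence queries exactly when the dominating sets of a graph are. We obtain this theorem, and its versions for membership queries and for fixed-parameter learning, from a single graph construction with two kinds of vertices and two kinds of edges.

(2) We give a fixed-parameter learning algorithm for the weight $k$ assignments of a monotone DNF formula. It shows that one of the original statements should be read with the signs of its literals reversed.

(3) We also shorten the proof that computing the VC dimension is $W[1]$-complete.

## 1. Introduction

One way to study the problem of learning DNF formulas is to find special cases that already carry all of its difficulty. Four earlier results set the stage.

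(1) In the PAC model, monotone formulas are such a case. Kearns, Li, Pitt and Valiant showed this by treating each negated variable as a new variable [10].

(2) Monotone formulas become learnable in polynomial time once membership queries are allowed [1], [12].

(3) Downey and Fellows reduced weighted CNF satisfiability to Dominating Set. They describe an assignment by its true variables together with the gaps between them [6].

(4) Downey, Evans and Fellows used (3) to show that, in four models of exact learning, dominating sets are as hard to learn as arbitrary formulas [5].

Our subject is (4), the main result of [5]. We keep the theorem numbers of that paper. Here EE means exact learning by extended equivalence queries, and EE+M allows membership queries as well. The *slices* of a formula are its sets of satisfying assignments of a given weight $k$.

**Theorem 1.** *If one of the following is EE learnable in polynomial time, then all are: DNF formulas, CNF formulas, monotone DNF formulas, monotone CNF formulas, and the dominating sets of a graph.*

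**Theorem 2.** *DNF formulas, or equivalently CNF formulas, are EE+M learnable in polynomial time if and only if the $k$-element dominating sets of an $n$-vertex graph are EE+M learnable in time polynomial in $n$ and $k$.*

**Theorem 3.** *If one of the following is fixed-parameter EE learnable, then all are: the slices of DNF formulas, of CNF formulas, of monotone CNF formulas, and of DNF formulas with only negative literals, and the $k$-element dominating sets of a graph.*

The wording in [5] has monotone DNF where we have DNF with only negative literals. We do not prove that literal reading. As §4 shows, it would settle a question that [5] leaves open.

**Theorem 4.** *The slices of DNF formulas, or equivalently of CNF formulas, are fixed-parameter EE+M learnable if and only if the $k$-element dominating sets of a graph are.*

The argument of [5] uses a graph with six families of vertices and nine families of edges, which changes with $k$. For Theorem 1 it also runs one learner for each slice and diagonalizes over concept sizes. A shorter argument is sketched there for Theorems 1 and 2 only. It uses a triangle for each variable, four families of vertices, five families of edges and a normal form for dominating sets, with further forcing vertices for Theorem 2.

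We use the same construction throughout: a clique, together with vertices whose neighborhoods in the clique are prescribed. Each reduction runs one learner on one graph. Two observations make this possible.

- Without membership queries, only the vertex sets that encode assignments matter. The graph need not enforce any consistency, so it needs no variable gadgets.
- A gap already names the true variable at its left end. So the vertices of (3) that select true variables can be dropped, along with everything that synchronizes them with the gaps. The parameter falls from $2k$ to $k+1$.

The saving is modest for Theorems 1 and 2, where we keep the substitution of [10], and is greatest for Theorems 3 and 4. The ingredients have earlier sources. The graph is the standard split graph of a set system, as in [3]. Gaps come from [6], and the textbook treatment in [9, Chapter 7] likewise uses variables for both positions and gaps. Repeated vertices, and the matrix used in the converse half of Theorem 2, appear in [5].

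In §5 we treat the remaining theorem of [5].

**Theorem 5.** *Deciding whether a set family has VC dimension at least $k$, with parameter $k$, is $W[1]$-complete.*

The proofs of Theorems 1–4 quote no earlier results. The proof of Theorem 5 quotes only the $W[1]$-completeness of Clique.

## 2. Preliminaries and Overview

Write $[n]=\{1,\dots,n\}$. We identify a word of $\{0,1\}^n$ with the set of positions of its ones. Its *weight* is the size of that set. A set of vertices is *dominating* if it meets every closed neighborhood $N[u]$.

### The Learning Model

The Teacher holds a concept $c$, a subset of a known *domain*. The domain is either $\{0,1\}^n$ or, in a slice problem, the set of words of weight $k$, where $1\le k\le n$. The Learner is told $n$, and also $k$ if there is one.

An *extended equivalence query* proposes a Boolean circuit. The Teacher accepts it if it defines $c$, and otherwise returns a word on which it is wrong. We may assume that circuits reject all words outside the domain. A *membership query* asks whether a given word lies in $c$. Learning ends when a circuit is accepted. A slice problem is *fixed-parameter learnable* if one algorithm learns it in time $f(k)n^{\alpha}$, with $\alpha$ independent of $k$.

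As in [5], formulas have polynomial size. A class of formulas is learnable if, for each polynomial $p$, its members of size at most $p(n)$ are. The Learner therefore knows a polynomial bound $m=m(n)$ on the number of clauses of a CNF target. By adding copies of $x_1\vee\bar x_1$, we assume that there are exactly $m$ clauses.

### Reductions between Learning Problems

The following is the usual simulation argument; compare [11], [2] and [5].

**Lemma 1.** *Suppose that each concept $c$ of a problem $\mathcal F$ is associated with a concept $c'$ of a problem $\mathcal F'$, and that*

$$x\in c\iff\gamma(x)\in c'$$

*for all $x$ in the domain of $c$. Suppose also that $\gamma$, the word length of $c'$ and its parameter (if any) are computable in time polynomial in $n$, without knowledge of $c$.*

*(a) If $\mathcal F'$ is EE learnable in polynomial time, so is $\mathcal F$.*

*(b) The same holds for EE+M, provided membership in $c'$ can be decided in polynomial time using membership queries to $c$.*

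*Both statements hold for fixed-parameter learning if the parameter of $c'$ depends only on $k$.*

**Proof.** Run the learner for $\mathcal F'$. When it proposes $h$, propose $h\circ\gamma$ restricted to the domain of $c$. If the Teacher accepts, stop. If the Teacher returns $x$, then $h$ is wrong about $c'$ at $\gamma(x)$, so return $\gamma(x)$ to the learner. In case (b), answer membership queries by the given procedure.

Every answer is correct for $c'$. Hence, unless we have already stopped, the learner proposes a circuit $h$ for $c'$ within its time bound, and our corresponding proposal is accepted. The overhead is polynomial. □

**Lemma 2.** *For each of EE and EE+M:*

*(a) Learning DNF is equivalent to learning CNF, and learning monotone DNF is equivalent to learning monotone CNF.*

*(b) For slices, learning DNF is equivalent to learning CNF, and learning DNF with only negative literals is equivalent to learning monotone CNF. The parameter is unchanged.*

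**Proof.** For (a), exchanging $\wedge$ and $\vee$ turns $\varphi(x)$ into $\neg\varphi(\bar x)$, where $\bar x$ is the bitwise complement. Transform hypotheses in the same way, complement queried words and counterexamples, and negate membership answers. For (b), negate the formula by De Morgan's laws, and negate hypotheses and membership answers on words of weight $k$. □

## 3. Formulas as Dominating Sets

The dominating sets of a graph on $[n]$ are the satisfying assignments of the monotone CNF formula

$$\bigwedge_{u\in[n]}\ \bigvee_{v\in N[u]}x_v. \tag{$*$}$$

This formula has at most $n^2$ literals. So dominating sets are a special case of monotone CNF, which is a special case of CNF, and the same holds for slices. By Lemma 2, Theorems 1, 3 and 4 each need only a reduction from CNF to dominating sets.

Let $\mathcal H$ be a list of subsets of a finite set $U$. A *hitting set* is a subset of $U$ that meets every entry of the list.

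**Definition.** The graph $G(U,\mathcal H)$ consists of a clique on $U$ and, for each entry $H$ of $\mathcal H$, a new vertex whose neighbors are the elements of $H$. The graph $G_\ell(U,\mathcal H)$ is formed in the same way after listing every entry $\ell+1$ times. In both graphs the vertices of $U$ are numbered first.

**Lemma 3.** *(a) A nonempty subset of $U$ dominates $G(U,\mathcal H)$ if and only if it is a hitting set.*

*(b) If $\mathcal H$ has $\ell\ge1$ pairwise disjoint entries, then the $\ell$-element dominating sets of $G_\ell(U,\mathcal H)$ are exactly the $\ell$-element hitting sets.*

**Proof.** (a) Such a subset dominates the clique, and it dominates the vertex for $H$ exactly when it meets $H$.

(b) Hitting sets dominate, by (a). Conversely, a dominating set $D$ of size $\ell$ omits one of the $\ell+1$ vertices for each $H$, so it meets $H$. Meeting the $\ell$ disjoint entries uses up all of $D$, so $D\subseteq U$. □

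In each application below, $U$ and the length of $\mathcal H$ depend only on $n$ and $k$, and both have polynomial size. The Learner thus knows the number of vertices, as Lemma 1 requires. It never needs to know the edges.

**Proof of Theorem 1.** Let $U$ be the set of $2n$ literals, and let $\mathcal H$ list the $m$ clauses of the target, viewed as sets of literals. Let $\gamma(x)$ be the set of literals true under $x$. Then $x$ satisfies the target exactly when $\gamma(x)$ is a hitting set. By Lemma 3(a), this holds exactly when $\gamma(x)$ dominates $G(U,\mathcal H)$. Apply Lemma 1(a). □

**Proof of Theorem 2.** Add the $n$ disjoint pairs $\{x_i,\bar x_i\}$ to the list just used. The $n$-element subsets of $U$ that meet all these pairs are the sets $\gamma(x)$. By Lemma 3(b), the $n$-element dominating sets of $G_n(U,\mathcal H)$ are exactly the sets $\gamma(x)$ for which $x$ satisfies the target. Answer a membership query about $\gamma(x)$ by asking about $x$, and answer every other membership query with *no*. Lemma 1(b) gives the "if" direction.

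For the converse, let the target be the $k$-element dominating sets of a graph on $[n]$. Take a $k\times n$ matrix of variables $y_{rv}$. Let $\psi$ have the clause $\bigvee_v y_{rv}$ for each row $r$, and the clause $\bar y\vee\bar y'$ for any two distinct entries in a common row or column. A matrix satisfying $\psi$ has exactly $k$ nonzero columns.

Let $\varphi$ be the conjunction of $\psi$ with the result of substituting $\bigvee_r y_{rv}$ for each $x_v$ in $(*)$. This is a CNF formula of polynomial size. It holds exactly when $\psi$ holds and the nonzero columns form a dominating set. So membership in $\varphi$ is decided by evaluating $\psi$ and making at most one query. Apply Lemma 1(b), sending $\{v_1<\dots<v_k\}$ to the matrix with ones at the positions $(r,v_r)$. □

The set of true literals has $n$ elements, however small the weight of $x$. For Theorems 3 and 4 we need an encoding whose size depends only on the weight.

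Let $P=\{(i,j):0\le i<j\le n+1\}$. Suppose $x$ has its ones at $s_1<\dots<s_k$, and put $s_0=0$ and $s_{k+1}=n+1$. The *gaps* of $x$ are the $k+1$ pairs $(s_r,s_{r+1})$, for $0\le r\le k$. A pair $(i,j)\in P$ *asserts* the literal $x_i$, if $i>0$, and the literals $\bar x_t$ for $i<t<j$. For a clause $C$, let $H_C$ be the set of pairs that assert some literal of $C$.

**Lemma 4.** *A word $x$ satisfies $C$ if and only if some gap of $x$ lies in $H_C$.*

**Proof.** Each $t\in[n]$ satisfies $i\le t<j$ for exactly one gap $(i,j)$, and $x$ has a one at $t$ exactly when $t=i$. So the literals asserted by the gaps of $x$ are precisely those true under $x$. □

**Proof of Theorem 3.** Let $\mathcal H$ list the sets $H_C$ for the $m$ clauses of the target. By Lemmas 4 and 3(a), a word of weight $k$ satisfies the target exactly when its $k+1$ gaps dominate $G(P,\mathcal H)$. Apply Lemma 1(a). □

This graph does not depend on $k$, so the same reduction also proves Theorem 1.

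**Proof of Theorem 4.** We number the gaps, encoding a word of weight $k$ by

$$\delta(x)=\{(r,s_r,s_{r+1}):0\le r\le k\}.$$

Let $U$ consist of the triples $(r,i,j)$ with $0\le r\le k$ and $(i,j)\in P$, where $i=0$ if $r=0$, and $j=n+1$ if $r=k$. Let $\mathcal H$ list the following subsets of $U$.

1. For each $0\le r\le k$, the triples with first coordinate $r$.
2. For each $0\le r<k$ and $t\in[n+1]$, the triples $(r,i,j)$ with $j\ne t$, together with the triples $(r+1,i,j)$ with $i=t$.
3. For each clause $C$ of the target, the triples $(r,i,j)$ with $(i,j)\in H_C$.

A $(k+1)$-element subset of $U$ meets all sets of the first kind exactly when it has the form $\{(r,i_r,j_r):0\le r\le k\}$. It then meets the set of the second kind indexed by $(r,t)$ exactly when $j_r=t$ implies $i_{r+1}=t$. So it meets all of them exactly when $i_{r+1}=j_r$ for every $r<k$. In that case $0=i_0<i_1<\dots<i_k<j_k=n+1$, and the set is $\delta(x)$ for $x=\{i_1,\dots,i_k\}$. By Lemma 4, $\delta(x)$ meets all sets of the third kind exactly when $x$ satisfies the target.

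The $k+1$ sets of the first kind are disjoint. By Lemma 3(b), the $(k+1)$-element dominating sets of $G_{k+1}(U,\mathcal H)$ are therefore exactly the sets $\delta(x)$ for satisfying assignments $x$ of weight $k$. Answer a membership query about $\delta(x)$ by asking about $x$, and answer every other membership query with *no*. Apply Lemma 1(b). □

## 4. Learning the Slices of Monotone DNF

The duality of Lemma 2(a) sends weight $k$ to weight $n-k$. It therefore does not connect the fixed-parameter problems for monotone CNF and monotone DNF. The latter can in fact be solved outright, by an algorithm of the kind used for disjunctions in Blum's infinite attribute model [4].

**Proposition 1.** *The slices of monotone DNF formulas are fixed-parameter EE learnable.*

**Proof.** View the terms of the target, at most $m$ in number, as subsets of $[n]$. Maintain a family $L$, initially empty, and propose the $k$-element sets that contain a member of $L$. On a negative counterexample $S$, delete from $L$ all subsets of $S$. On a positive counterexample $S$, insert all subsets of $S$ that have never been deleted.

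No term of the target is ever deleted, so each positive counterexample inserts a new term of the target. Hence there are at most $m$ positive counterexamples and at most $m2^k$ insertions. Each negative counterexample deletes a member of $L$, so there are at most $m2^k$ of these. The running time is polynomial in $n$, $m$ and $2^k$. □

With "monotone DNF" on its list, Theorem 3 would therefore assert unconditionally that $k$-element dominating sets are fixed-parameter learnable. Whether they are is the question posed at the end of §3 of [5].

## 5. Shattered Sets and Cliques

Let $F$ be an explicitly listed family of subsets of a finite set $X$. The *trace* of $Y\in F$ on $S\subseteq X$ is $Y\cap S$. The set $S$ is *shattered* if each of its subsets is a trace. The VC dimension of $F$ is at least $k$ exactly when some $k$-element set is shattered.

We use the fact that Clique, the problem of deciding whether a graph has $k$ pairwise adjacent vertices, is $W[1]$-complete with parameter $k$ under fixed-parameter many-one reductions [7].

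Our hardness reduction modifies that of [5]. It has two subfamilies in place of four, and it needs no counting of witnesses. Membership in $W[1]$ is deferred in [5] to [8]. We include it, using the familiar idea of choosing the points and their witnesses together (see also [9]).

**Proof of Theorem 5.** *Hardness.* Let a graph $(V,E)$ and $k\ge1$ be given. By adding three universal vertices and increasing $k$ by three, we may assume $k\ge4$. Put $X=V\times[k]$, call the sets $V\times\{i\}$ *columns*, and let

$$F=\bigl\{\{(u,i),(v,j)\}:uv\in E,\ i,j\in[k]\bigr\}\ \cup\ \bigl\{V\times I:I\subseteq[k],\ |I|\ne2\bigr\}.$$

If $v_1,\dots,v_k$ form a clique, then $\{(v_i,i):i\in[k]\}$ is shattered. Its two-element subsets belong to $F$, and its other subsets are traces of the sets $V\times I$.

Conversely, let $S$ be a shattered set of size $k$, and let $p\in S$. The set $S\setminus\{p\}$ has at least three elements, so it is the trace of a union of columns. Thus $p$ is the only point of $S$ in its column. It follows that $S$ has one point in each column, and that each $V\times I$ in $F$ has a trace of size $|I|\neq2$. Every two-element subset of $S$ is therefore a pair arising from an edge. The first coordinates of $S$ form a $k$-clique.

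*Membership.* Given $X$, $F$ and $k$, form a graph with $k+2^k$ independent classes. There is a class $\{(i,x):x\in X\}$ for each $i\in[k]$, and a class $\{(I,Y):Y\in F\}$ for each $I\subseteq[k]$. Join all vertices in different classes, except that $(i,x)$ and $(I,Y)$ are joined only if

$$x\in Y\iff i\in I.$$

A clique of size $k+2^k$ is a choice of points $x_i$ and sets $Y_I$ such that $x_i\in Y_I$ exactly when $i\in I$. The sets $Y_{\{i\}}$ force the points to be distinct. So such a clique exists exactly when some $k$-element set is shattered.

Both reductions take time $2^{O(k)}$ times a polynomial in the input size. □
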